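# Splitting the Budget: A Short Proof that Sequoia Trees Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-based speculative decoding benefits from a larger speculation budget only if larger trees keep yielding more tokens. The scalability theorem for Sequoia (Chen et al., 2024) guarantees that they do. If $k$ candidates are all rejected with probability at most $k^{-b}$, then the optimal tree of size $n$ generates $\Omega(b\log n/\log\log n)$ tokens per step in expectation. This paper proves that theorem by one elementary induction, in which a node with budget $n$ gives $\lfloor n/(k(k+1))\rfloor$ of it to its $k$-th child. The induction yields the stronger bound $\frac{b}{3b+2}\log(n+1)$ for every $n$, using a tree that does not depend on the acceptance rates. The logarithmic order is the best possible.

## 1 Introduction

Speculative decoding [1, 2] speeds up a large language model by letting it check, in one forward pass, several tokens proposed by a cheaper draft model. Arranging the proposals in a *token tree* [3] supplies alternatives when a proposal is rejected. The value of a larger tree depends on how quickly the number of generated tokens grows with its size.

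Chen et al. [4] studied this growth for the Sequoia tree, which is the optimal tree of a given size. Their main scalability result is a nearly logarithmic lower bound under a power-law assumption on rejection rates. Their proof compares the optimal tree with a complete $k$-ary tree. It has to tune $k$ to $n$, estimate a truncated geometric series, and work out when that estimate applies. Later analyses of related models [5, 6, 7] obtain logarithmic growth through Tunstall coding or stopped random walks.

We ask the following question: *can scalability be read directly from the recursion that expresses a tree in terms of its subtrees?* It can, provided that siblings receive unequal budgets.

- In Section 3.1, we define a comparison tree by a one-line rule for dividing the budget.
- In Section 3.2, we state a logarithmic lower bound for this tree, which implies the theorem of [4]. The complete proof, in Appendix C.1, uses no outside result.

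In Section 4, we compare the proof with earlier ones. We also show that it survives context-dependent acceptance rates and that its order of growth is optimal. These supplements are not needed for the main theorem.

## 2 Background

We describe the model (Section 2.1) and then the existing bounds (Section 2.2). Logarithms are natural unless a base is shown.

### 2.1 Tree verification

A token tree is a finite rooted tree in which the children of each node are numbered $1,2,\dots$ consecutively. Its size $|\mathcal T|$ includes the root. Verification starts at the root, which counts as accepted. It accepts at most one child of the current node and moves there, and it stops when no child is accepted.

The number of generated tokens equals the number of accepted nodes, with the root accounting for the extra token sampled at the end. We write $F(\mathcal T)$ for its expectation and set $F(\varnothing)=0$. The following definitions are those of [4].

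**Definition 2.1.** *Positional acceptance* means that there are numbers $p_1,p_2,\dots$ such that, given that a node is accepted, its $k$-th child (if present) is accepted with probability $p_k$.

**Definition 2.2.** Let $r_k=1-p_1-\dots-p_k$ and $b>0$. The verifier has a *$b$ power-law acceptance rate* if $r_k\le k^{-b}$ for all $k\ge1$. In this case $\sum_k p_k=1$ and $r_k=\sum_{i>k}p_i$.

**Definition 2.3.** The *Sequoia tree* of size $n$ maximizes $F$ among trees of size $n$. We denote the maximum by $G(n)$.

Attaching a child to a leaf cannot decrease $F$. Hence $G(n)\ge F(\mathcal T)$ whenever $|\mathcal T|\le n$.

### 2.2 Existing scalability bounds

**Complete trees:** Theorem 3.6 of [4] states that $G(n)\in\Omega(b\log n/\log\log n)$ under Definitions 2.1 and 2.2. Its proof takes branching factor $\lfloor(\log n)^{1/b}\rfloor$ and bounds $(1-(1-x)^m)/x$ by a binomial expansion. It obtains the constant $1/10$ for $n$ large in terms of $b$.

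**Threshold trees:** A second approach keeps the nodes whose path weight exceeds a threshold. Kobus and Gündüz [5] relate these trees to Tunstall codes. Pankratov and Alistarh [6] locate the threshold by renewal theory and then apply Wald's identity. Pan [7, Theorem 1] uses a first-passage identity to obtain logarithmic bounds at every budget for memoryless sources on a finite vocabulary, with a cross-entropy in the denominator.

Logarithmic growth is therefore already known in closely related settings, and our bound has the same cross-entropy form. Our contribution is a more direct proof, under exactly the hypotheses of [4].

## 3 Budget Splitting

### 3.1 Tree construction

**Definition 3.1.** Let $\mathcal U_0$ be empty. For $n\ge1$, let $\mathcal U_n$ consist of a root whose $k$-th subtree is $\mathcal U_{n_k}$, where

$$n_k=\left\lfloor\frac{n}{k(k+1)}\right\rfloor,\qquad k=1,2,\dots$$

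The numbers $n_k$ are smaller than $n$, nonincreasing, and eventually zero. The nonempty subtrees thus occupy the first few child positions, and $\mathcal U_n$ is a valid token tree. For example, the root of $\mathcal U_{12}$ has subtrees $\mathcal U_6$, $\mathcal U_2$ and $\mathcal U_1$.

The recursive division of a budget comes from Boncelet's block arithmetic coding [8]. Weights of order $k^{-2}$ are familiar from Elias's universal codes for the integers [9].

### 3.2 Theoretical Results

Moving to child $k$ gains one token and lowers the logarithm of the budget by about $\log(k(k+1))$. The power law makes the mean of this loss finite, so a budget of $n$ should last for order $\log n$ steps. Our main result confirms this (proof in Appendix C.1).

**Theorem 3.2.** *Assume positional acceptance and a $b$ power-law acceptance rate. For every $n\ge0$,*

$$|\mathcal U_n|\le n\qquad\text{and}\qquad F(\mathcal U_n)\ge\frac{b}{3b+2}\,\log(n+1).$$

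The scalability theorem of [4] follows, with constant $1$ in place of $1/10$.

**Corollary 3.3.** *Under the same assumptions, $G(n)\ge\frac{b}{3b+2}\log(n+1)$ for all $n\ge1$. In particular,*

$$G(n)\ge\frac{b\log n}{\log\log n}\qquad\text{whenever }\log\log n\ge 3b+2.$$

## 4 Evaluation

### 4.1 Comparison with earlier proofs

Each approach must show that its tree fits the budget and that verification travels far in it. The table lists what is used for these two tasks.

| Approach | Fitting the budget | Bounding the generated tokens |
|---|---|---|
| Chen et al. [4] | Width and depth tuned to $n$ and $b$ | Series lemma and a check of its range |
| Pankratov and Alistarh [6] | Many-to-one lemma and key renewal theorem | Wald's identity |
| Pan [7] | Estimate of the threshold in terms of the budget | First-passage identity and renewal bounds |
| This paper | $\sum_k \frac1{k(k+1)}=1$ | Induction on $n$ |

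Our proof has no width, depth or threshold to choose, and it needs no stopping theorem. It uses the power law through a single estimate, inequality (1) below. The threshold approach would also need an estimate of this kind, in addition to the steps in the table, to express its entropy or cross-entropy in terms of $b$.

### 4.2 Ablations

We now examine the shape of the tree, the acceptance model and the bound in turn. The proofs are in Appendix C.2.

**Equal budgets.** An intermediate result of [4], Theorem F.2, says that complete $k$-ary trees already achieve the nearly logarithmic bound. Our proof bypasses it. For completeness, we recover it by shortening the original argument with Bernoulli's inequality.

**Proposition 4.1.** *Under the assumptions of Theorem 3.2, for $n$ large in terms of $b$, some complete $k$-ary tree with at most $n$ nodes has $F\ge b\log n/(4\log\log n)$.*

**Dropping positional acceptance.** Since $\mathcal U_n$ does not depend on $p$, the acceptance probabilities may vary from node to node.

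**Proposition 4.2.** *Suppose that for every node $v$ of $\mathcal U_n$ and every $k$ up to its number of children, the probability that none of its first $k$ children is accepted, given that $v$ is accepted, is at most $k^{-b}$. Then $F(\mathcal U_n)\ge\frac{b}{3b+2}\log(n+1)$.*

**Tightness.** Corollary 3.3 gives $G(n)\ge\frac15\min(b,1)\log(n+1)$, and trivially $G(n)\ge1$. Together these bounds are optimal in both $n$ and $b$, up to an absolute constant.

**Proposition 4.3.** *For every $b>0$, there is a vector $p$ with a $b$ power-law acceptance rate such that $G(n)\le2+2\min(b,1)\log n$ for all $n\ge1$.*

## 5 Conclusion

The scalability of Sequoia trees follows from dividing the budget in the proportions $\frac12,\frac16,\frac1{12},\dots$ and applying induction. The same argument removes the $\log\log n$ factor and holds at every tree size.

## A Limitations

The tree $\mathcal U_n$ is a device for the proof. It generally leaves part of its budget unused, and we make no claim about its wall-clock performance.

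As in the scalability theorem of [4], we impose no cap on the number of children. A finite vocabulary of size $V$ is harmless when $r_V=0$, because children beyond position $V$ are then never accepted and can be deleted.

The separate robustness theorem of [4] concerns the sampling rule at a single node and is not treated here.

## B Related Work

The quantity $F(\mathcal T)$ plays the role of the mean phrase length of a variable-to-fixed code, as observed in [5]. Fabris, Sgarro and Pauletti [10] studied Tunstall codes built for one source and applied to another. In that language, $\mathcal U_n$ is a Boncelet-type tree built for the law $1/(k(k+1))$ and applied to the law $p$. The left side of (1) is the cross-entropy of these two laws.

Boncelet [8] showed that proportional splitting comes close to the entropy bound for memoryless sources. Drmota and Szpankowski [11] found precise asymptotics for the resulting recurrences by analytic methods. We need only a one-sided estimate. Because our weights are reciprocals of integers, rounding introduces no error term into it, even for children whose budget is zero.

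## C Method details and theoretical results

### C.1 Proof of Theorem 3.2: Main scalability result

*Proof.* Put $C=3+2/b$. By telescoping,

$$\log\big(k(k+1)\big)=\log2+\sum_{j=1}^{k-1}\log\Big(1+\frac2j\Big)\le1+\sum_{j=1}^{k-1}\frac2j .$$

Averaging with the weights $p_k$ and using $\sum_{k>j}p_k=r_j\le j^{-b}$ gives

$$\sum_{k\ge1}p_k\log\big(k(k+1)\big)\le1+2\sum_{j\ge1}j^{-1-b}\le1+2\Big(1+\int_1^\infty x^{-1-b}\,dx\Big)=C.\tag{1}$$

We prove $|\mathcal U_n|\le n$ and $F(\mathcal U_n)\ge\log(n+1)/C$ by strong induction. Both hold for $n=0$. For $n\ge1$,

$$\sum_{k\ge1}n_k\le\sum_{k=1}^{n}\frac{n}{k(k+1)}<n,$$

so $|\mathcal U_n|\le1+\sum_k n_k\le n$.

For every $k\ge1$, the integer $k(k+1)(n_k+1)$ exceeds $n$, so $n_k+1\ge\frac{n+1}{k(k+1)}$. Conditioning on which child of the root is accepted, and then applying the induction hypothesis and (1), we get

$$F(\mathcal U_n)=1+\sum_{k\ge1}p_kF(\mathcal U_{n_k})\ \ge\ 1+\frac1C\sum_{k\ge1}p_k\log\frac{n+1}{k(k+1)}\ \ge\ \frac{\log(n+1)}{C}.\tag{2}$$

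This completes the induction. ∎

*Proof of Corollary 3.3.* Since $|\mathcal U_n|\le n$, we have $G(n)\ge F(\mathcal U_n)\ge\frac{b}{3b+2}\log(n+1)$. The last expression is at least $b\log n/\log\log n$ when $\log\log n\ge3b+2$. ∎

### C.2 Proofs of the supplementary results

*Proof of Proposition 4.1.* Let $L=\log n$, $d=\lfloor bL/(2\log L)\rfloor$ and $k=\lceil d^{1/b}\rceil$. For large $n$ we have $d\ge2$ and $2^bd\le L^2$, so $2\le k\le2d^{1/b}\le L^{2/b}$. The complete $k$-ary tree with $d$ levels therefore has at most $k^d\le L^{2d/b}\le n$ nodes. Since $r_k\le1/d$, Bernoulli's inequality gives

$$F=\sum_{j=0}^{d-1}(1-r_k)^j\ge\sum_{j=0}^{d-1}\Big(1-\frac jd\Big)=\frac{d+1}2\ge\frac{bL}{4\log L}.\qquad∎$$

*Proof of Proposition 4.2.* Consider a node $v$ that has budget $m$, has $K$ children, and is accepted with positive probability. Condition on its acceptance. Let $F_v$ be the expected number of accepted nodes in its subtree. For $k\le K$, let $p^v_k$ be the probability that its $k$-th child $vk$ is accepted. Assign the remaining probability to $p^v_{K+1}$, and put $p^v_k=0$ for larger $k$.

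By hypothesis, $\sum_{i>k}p^v_i\le k^{-b}$ for all $k\ge1$, so (1) holds for $p^v$. A child can be accepted only if its parent is, and hence

$$F_v=1+\sum_{k:\,p^v_k>0}p^v_kF_{vk},$$

where the absent child $K+1$ has budget $0$ and value $0$. Induction from the leaves, using the two inequalities in (2), gives $F_v\ge\log(m+1)/C$. Take $v$ to be the root. ∎

*Proof of Proposition 4.3.* The node reached through child positions $k_1,\dots,k_d$ is accepted with probability $p_{k_1}\cdots p_{k_d}$. By linearity of expectation, $F$ is the sum of these probabilities over the tree. In a tree of size $n$, the terms below $1/n$ total at most $1$. With $X_1,X_2,\dots$ independent of law $p$, it follows that

$$G(n)\le1+\sum_{d\ge0}\Pr\big[p_{X_1}\cdots p_{X_d}\ge1/n\big].\tag{3}$$

**Case $b\ge1$.** Take $p=(\frac12,\frac12,0,\dots)$, which satisfies the power law. Then (3) gives $G(n)\le2+\log_2n\le2+2\log n$.

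**Case $b<1$.** Take $X_i=\lceil e^{E_i/b}\rceil$, where the $E_i$ are independent exponential variables of mean $1$. Then $r_k=k^{-b}$ and $p_1=0$. For $k\ge2$,

$$p_k=(k-1)^{-b}\Big(1-\big(1-\tfrac1k\big)^b\Big)\le\frac1k .$$

Thus $p_{X_i}\le e^{-E_i/b}$, and the event in (3) implies $E_1+\dots+E_d\le b\log n$. Summed over $d\ge1$, the probabilities of these latter events give the mean number of points of a unit-rate Poisson process in $[0,b\log n]$, which is $b\log n$. Adding the term $d=0$ yields $G(n)\le2+b\log n$. ∎
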